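\documentclass[oneside,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Which curves are exercise boundaries of an American put?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all the bounded curves that occur as the exercise boundary of a finite-maturity American put on a time-dependent Ornstein--Uhlenbeck process, when the slope, the volatility, and a non-negative discount rate are fixed and the pulling level is free. The pulling level enters through a time integral, the trend, which is only required to be continuous before maturity. A bounded curve is an exercise boundary if and only if it lies strictly below the strike, is upper semicontinuous, and equals its upper limit from the right at every time. It then comes from exactly one trend. In particular, every bounded continuous curve below the strike occurs. The same holds in the Black--Scholes model with non-negative dividends, for curves bounded away from zero, with the cumulative interest rate as the unknown. Both results allow a continuous local volatility that is bounded, non-degenerate, and Lipschitz in the (log-)price. For curves that are non-decreasing near maturity, an integral test decides whether the trend stays finite. With smooth coefficients, smooth curves come from smooth trends.
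\end{abstract}

\section{Introduction}

The holder of an American put should exercise when the price first falls to a time-dependent barrier, the Optimal Stopping Boundary (OSB). For a geometric Brownian motion, \citet{McKean} tied this barrier to a free-boundary problem. \citet{Kim}, \citet{Jacka}, and \citet{CJM} derived an integral equation for it, and \citet{Peskir} proved that the equation characterizes it. In that model the OSB is smooth and increasing.

Applications to commodities, spreads, and interest rates call for coefficients that change with time, and then the picture is quite different. \citet{ADG} studied the put on a time-dependent Ornstein--Uhlenbeck (OU) process with continuously differentiable coefficients. They showed that the OSB is locally Lipschitz and solves a Volterra equation, and their computations display a wide variety of non-monotone shapes as the coefficients vary. For time-inhomogeneous diffusions, sufficient conditions are known for the OSB to be monotone \citep{Milazzo}, Lipschitz \citep{DS}, or continuously differentiable \citep{DL}, and there are efficient methods to compute it \citep{AIK}. All these works go from the coefficients to the boundary. The pictures in \citet{ADG} raise two questions in the other direction. Which shapes are possible? And does the shape determine the pulling level that produced it?

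We answer both questions for bounded boundaries. Fix the slope, the volatility, and a non-negative discount rate. Describe the pulling level by a weighted time integral, which we call the trend. A trend has to be continuous before the maturity $T$, but it need not be differentiable and it may diverge at $T$. Theorem~\ref{th:main} states that the map from trends to OSBs is a bijection between the trends whose OSB is bounded and an explicit class of curves. These are the bounded upper semicontinuous curves, strictly below the strike, that equal their upper limit from the right. Thus every bounded continuous exercise threshold below the strike, however irregular, is optimal for one and only one trend. The same theorem covers the Black--Scholes model, where a continuous curve between a positive level and the strike is the OSB for exactly one discount curve. In both models the volatility may depend on time and price, subject to the bounds and the Lipschitz condition of Section~\ref{sec:form}.

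Two further results describe the trend. If the curve is non-decreasing near $T$, the trend stays finite if and only if the reciprocal of the distance to the strike is integrable (Theorem~\ref{th:test}). If the coefficients and the curve are smooth, so is the trend (Theorem~\ref{th:smooth}). As a consequence, in the model of \citet{ADG} with a smooth slope, any smooth curve below the strike can be prescribed on $[0,T']$, $T'<T$, by a pulling level that is smooth on all of $[0,T]$.

The proofs rest on a dual description of the option. We show that the value function is the price of a call on a diffusion that runs backward from maturity, is reflected at the OSB, and is sent back to the OSB at Poisson times. A curve is the OSB precisely when this dual price has mean equal to the strike at all times. Existence of the trend follows from Bermudan approximations and a compactness estimate that needs no modulus of continuity of the curve. Uniqueness follows from a Gronwall inequality for the mean square distance between two dual processes or, in the Black--Scholes case, for their relative entropy.

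The closest work on inverse stopping problems is that of \citet{KS}. They keep the diffusion fixed and make a given c\`adl\`ag barrier, whose jumps in one direction are summable, optimal by adding a function of time to the payoff. That function is given explicitly by a reflected process. Here the contract is fixed and the unknown enters the law of the process. Moving the trend into the payoff shifts the barrier by the same unknown function, so their formula does not solve our problem. \citet{EH} and \citet{HK} recover a time-homogeneous diffusion from the values of perpetual problems. We know of no earlier description of the OSBs that a time-dependent drift can generate.

Several of our tools have precedents. Writing a Snell envelope as an expected running supremum goes back to \citet{BE} and \citet{EM}. Lemma~\ref{lm:dual} is the put-call duality behind Dupire's equation; see \citet{AJ}. Discretizing time and passing to the limit is the approach of \citet{Anulova} to the inverse first-passage problem. Reflected diffusions with a prescribed mean were studied by \citet{Coghi}, for constant volatility and a Lipschitz mean that stays away from the barriers. In the OU case our uniqueness proof adapts their projection argument. For a constant curve and an undiscounted Brownian motion with drift, our dual equation is the critical McKean--Vlasov equation of \citet{BHJ}, a form of the supercooled Stefan problem.

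Section~\ref{sec:form} states the problem and defines the dual process. Section~\ref{sec:prop} derives the properties of the OSB and the dual representation. Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:reg} studies the regularity of the trend, and Section~\ref{sec:end} closes with some comments.

\section{Formulation of the problem}\label{sec:form}

We treat the two models together in a normalized form. Fix $T>0$ and $\kappa\in\{0,1\}$, and set
\[
g(x):=x\ \text{ if }\kappa=0,\qquad g(x):=e^x-1\ \text{ if }\kappa=1,\qquad G(x):=(-g(x))^+.
\]
Thus $g'(x)=e^{\kappa x}=1+\kappa g(x)$ and $g(x)\geq x$. Throughout, $\sigma:[0,T]\times\R\to\R$ is continuous, Lipschitz in $x$ uniformly in $t$, and satisfies $0<\underline\sigma\leq\sigma\leq\overline\sigma$. The function $\rho:[0,T]\to[0,\overline\rho]$ is Borel, and $a:=\sigma^2/2$.

A \emph{trend} is a continuous function $M:[0,T)\to\R$ with $M(0)=0$. Given a Brownian motion $W$, let $X=X^{t,x}$ solve
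\[
X_u=x+M(u)-M(t)+\int_t^u\sigma(r,X_r)\,\dd W_r-\kappa\int_t^u a(r,X_r)\,\dd r,\qquad t\leq u<T.
\]
Put $R(t):=\kappa M(t)+\int_0^t\rho(r)\,\dd r$ and $D_{t,u}:=e^{R(t)-R(u)}$. The value function is
\[
V(t,x):=\sup_{t\leq\tau<T}\E\big[D_{t,\tau}G(X_\tau^{t,x})\big],
\]
where $\tau$ runs over stopping times. If $M$ extends continuously to $T$, allowing $\tau=T$ does not change $V$. The two models are as follows, with $A$ the strike price.

\emph{The OU model.} Let $\dd S_t=\theta(t)(\alpha(t)-S_t)\,\dd t+\eta(t,S_t)\,\dd W_t$, with a continuous slope $\theta>0$ and a bounded discount rate $\lambda(t)\geq0$. With $\Theta(t):=\int_0^t\theta$, the process $X_t=e^{\Theta(t)}(S_t-A)$ has the form above for
\begin{equation}\label{eq:OU}
\kappa=0,\qquad \rho=\lambda+\theta,\qquad M(t)=\int_0^te^{\Theta(r)}\theta(r)(\alpha(r)-A)\,\dd r,
\end{equation}
and $\sigma(t,x)=e^{\Theta(t)}\eta(t,A+e^{-\Theta(t)}x)$. The put is worth $e^{-\Theta}V$, and a curve $b$ for $X$ is the curve $A+e^{-\Theta}b$ for $S$. \citet{ADG} take $\eta=1$, $\lambda$ constant, and $\theta,\alpha\in C^1[0,T]$.

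\emph{The Black--Scholes model.} Let $\dd S_t=S_t\{(\lambda(t)-q(t))\,\dd t+\eta(t,S_t)\,\dd W_t\}$, with interest rate $\lambda$ and a bounded dividend yield $q\geq0$. Then $X=\log(S/A)$ has the form above for $\kappa=1$, $\rho=q$, $\sigma(t,x)=\eta(t,Ae^x)$, and $M(t)=\int_0^t(\lambda-q)$. Here $R$ is the cumulative interest rate, the put is worth $AV$, and $b$ becomes $Ae^b$.

The stopping set is $\cD:=\{V=G\}\subset[0,T)\times\R$. We say that $b$ is the OSB of $M$ if $\cD=\{(t,x):x\leq b(t)\}$. We use three classes of functions.
\begin{itemize}
\item $\cM$ is the set of trends for which $\cD\supset[0,T)\times(-\infty,x_0]$ for some $x_0<0$.
\item $\cM_K$, for $K\geq0$, is the set of trends for which $M(t)+Kt$ is non-decreasing.
\item $\cB$ is the set of bounded upper semicontinuous functions $b:[0,T)\to(-\infty,0)$ such that
\begin{equation}\label{eq:right}
b(t)=\limsup_{u\to t,\ u>t}b(u)\qquad\text{for all }t\in[0,T).
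\end{equation}
\end{itemize}
Note that $\sup_{[0,T']}b<0$ for $b\in\cB$ and $T'<T$. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $T$, $\sigma$, $\rho$, $K$, and $\inf b$, but never on a time grid.

We now define the dual process. Let $s\mapsto B_{T-s}$ be a Brownian motion and let $\cP$ be a Poisson point process on $(0,T)$ with intensity $\rho$, with $W$, $B$, and $\cP$ independent. Integrals with respect to $B$ are It\^o integrals in the reversed time $s=T-t$, in the filtration generated by $B$ and the whole of $\cP$. Let $\zeta_t$ be the first point of $\cP$ strictly after $t$, or $\infty$ if there is none.

Take $M\in\cM_K$ and a barrier $b:[0,T]\to[-\infty,0]$. Members of $\cB$ are extended by $b(T):=0$. Set $M(T):=M(T-)\in(-\infty,\infty]$ and $\sigma(\cdot,-\infty):=\underline\sigma$. The \emph{dual process} of $(M,b)$ is the solution $Z$ of
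\begin{align}
Z_t&=M(t)+N_t+\sup\{b(r)-M(r)-N_r:\ r\in[t,T],\ r<\zeta_t\},\qquad 0\leq t<T,\label{eq:Z}\\
N_t&=\int_t^T\sigma(r,Z_r)\,\dd B_r-\kappa\int_t^Ta(r,Z_r)\,\dd r.\label{eq:N}
\end{align}
The set of times at which \eqref{eq:Z} is finite does not depend on $N$. On that set, $Z_t$ is a $2$-Lipschitz function of $N|_{[t,T]}$ in the supremum norm. Hence Picard's iteration gives a unique strong solution.

For $t<u<T$, formula \eqref{eq:Z} can be restarted at $u$:
\begin{equation}\label{eq:restart}
Z_t=M(t)+N_t+\sup\{b^u(r)-M(r)-N_r:\ r\in[t,u],\ r<\zeta_t\},
\end{equation}
where $b^u:=b$ on $[t,u)$ and $b^u(u):=Z_u$. With $\omega(t,u):=K(u-t)+\sup_{r,v\in[t,u]}|N_r-N_v|$, we have
\begin{equation}\label{eq:bounds}
b(t)\leq Z_t\leq\omega(t,T),\qquad \E[\omega(t,u)^2\mid\cP]\leq C(u-t),\qquad \E[e^{p\,\omega(0,T)}\mid\cP]\leq C_p
\end{equation}
for every $p>0$, because $\sigma$ is bounded. Finally, for each $d>0$ there is $p_d>0$ such that
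\begin{equation}\label{eq:mass}
\E g(Z_u)=0\ \text{ and }\ -\infty<b(u)\leq-d\quad\Longrightarrow\quad\P(Z_u\geq b(u)/2)\geq p_d.
\end{equation}
Indeed, if $p$ is this probability, then $0\leq(1-p)g(-d/2)+C\sqrt p$ by the Cauchy--Schwarz inequality.

\section{Properties of the boundary and the value function}\label{sec:prop}

In this section we show that the OSB of a trend in $\cM$ belongs to $\cB$, and we express $V$ through the dual process. Three technical lemmas, which do not depend on the propositions, are placed at the end. We start by relating $\cM$ to the classes $\cM_K$.

\begin{proposition}[Trends with a bounded boundary]\label{pr:adm}\ \\
(i) Every $M\in\cM$ belongs to some $\cM_K$, and its function $R$ is non-decreasing.\\
(ii) If $M\in\cM_K$ and $R(t)-\eps t$ is non-decreasing for some $\eps>0$, then $M\in\cM$.\\
In particular, $\cM=\bigcup_K\cM_K$ in the OU model.
\end{proposition}

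\begin{proof}
(i) Let $x<0$, $t<u<T$, $m:=M(u)-M(t)$, and $\varrho:=\int_t^u\rho$. The process $g(X_r-M(r)+M(t))$ is a martingale. Hence, with $K_x:=|g(x)|\overline\rho e^{\overline\rho T}$,
\begin{equation}\label{eq:wait}
g(x)-\E[D_{t,u}g(X_u^{t,x})]=e^{-\varrho}\{g(-m)+(e^\varrho-1)g(x)\}\geq-e^{-\varrho}\{m+K_x(u-t)\}.
\end{equation}
The left side is non-positive if $(t,x)\in\cD$. Taking $x=x_0$ gives $M\in\cM_{K_{x_0}}$. If $\kappa=1$, letting $x\to-\infty$ in the middle expression gives $m+\varrho\geq0$. If $\kappa=0$, $R$ is non-decreasing by definition.

(ii) For $x_0<0$ let $\gamma:=-G'(x_0)/G(x_0)$, which tends to $0$ as $x_0\to-\infty$. Let $f=G$ on $(-\infty,x_0]$ and $f(x)=G(x_0)e^{-\gamma(x-x_0)}$ for $x>x_0$. Since $G$ is concave on $(-\infty,0)$, the $C^1$ function $f$ satisfies $f\geq G$, $-\gamma f\leq f'\leq0$, and $f''\leq\gamma^2f$ off $x_0$. By It\^o's formula, the finite-variation part of $\dd(D_{t,u}f(X_u))$ is at most
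\[
\{K\gamma+\overline\sigma^2(\gamma+\gamma^2)-\eps\}D_{t,u}f(X_u)\,\dd u.
\]
This is non-positive for small $\gamma$, and then $V\leq f$.
\end{proof}

A \emph{grid} is a finite set $\Pi=\{0=t_0<\dots<t_k\}\subset[0,T)$. For $t\in\Pi$, let $V_\Pi(t,x)$ be the value when $\tau$ takes values in $\Pi$. Thus $V_\Pi(t_k,\cdot)=G$ and, for $j<k$,
\[
V_\Pi(t_j,\cdot)=\max\{-g,J_j\},\qquad J_j(x):=\E\big[D_{t_j,t_{j+1}}V_\Pi(t_{j+1},X^{t_j,x}_{t_{j+1}})\big].
\]

\begin{proposition}[Bermudan options]\label{pr:berm}\ \\
Let $M\in\cM_K$, and suppose that for each $j<k$ the function $J_j+g$ is non-positive somewhere. Then $J_j+g$ has exactly one zero $b_\Pi(t_j)$, which is negative. Put $b_\Pi(t_k):=0$ and $b_\Pi:=-\infty$ off $\Pi$, and let $Z$ be the dual process of $(M,b_\Pi)$. The following hold for $t\in\Pi$.\\
(i) $V_\Pi(t,x)+g(x)=0$ if and only if $x\leq b_\Pi(t)$.\\
(ii) $V_\Pi(t,x)=\E(g(Z_t)-g(x))^+$ and $\E g(Z_t)=0$.\\
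(iii) If $\eps,\delta>0$ and $b_\Pi\leq x-2\eps$ on $[t,t+\delta]$, then $V_\Pi(t,x)+g(x)\geq c$. Here $c>0$ depends on $x$, $\eps$, $\delta$, and $K$, but not on $t$, $\Pi$, or $M$.
\end{proposition}

\begin{proof}
Claims (i) and (ii) hold at $t_k$, where $Z_{t_k}=0$. Assume them at $t_{j+1}$. Let $Y$ be the value at $t_j$ of the process in Lemma~\ref{lm:dual} started from $Z_{t_{j+1}}$ at time $t_{j+1}$, and let $p:=\exp(-\int_{t_j}^{t_{j+1}}\rho)$. That lemma gives $J_j(x)=p\,\E(g(Y)-g(x))^+$, that is,
\begin{equation}\label{eq:cont}
J_j(x)+g(x)=p\,\E g(Y\vee x)+(1-p)g(x).
\end{equation}
By Lemma~\ref{lm:tube}, $Y$ is unbounded above and below. So \eqref{eq:cont} is continuous, strictly increasing, and positive at $0$. It therefore has a single zero $\beta=b_\Pi(t_j)<0$, and (i) follows.

By \eqref{eq:restart}, $Z_{t_j}=Y\vee\beta$ if $\cP$ has no point in $(t_j,t_{j+1}]$, and $Z_{t_j}=\beta$ otherwise. The first event has probability $p$ and is independent of $Y$. Hence $\E g(Z_{t_j})=0$ by \eqref{eq:cont}. It follows that $\E(g(Z_{t_j})-g(x))^+$ equals $-g(x)$ for $x\leq\beta$ and $J_j(x)$ for $x\geq\beta$. This proves (ii).

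For (iii), note that (ii) gives
\begin{equation}\label{eq:U}
V_\Pi(t,x)+g(x)=\E(g(x)-g(Z_t))^+\geq\{g(x)-g(x-\eps)\}\,\P(Z_t\leq x-\eps).
\end{equation}
Let $\nu:=K+(|x|+2\eps)/\delta$, and suppose that $|N_r+\nu(T-r)|\leq\eps/2$ for all $r\in[0,T]$. Then, for $r\geq t$,
\[
M(t)-M(r)+N_t-N_r\leq\eps-(|x|+2\eps)(r-t)/\delta.
\]
Since $b_\Pi\leq x-2\eps$ on $[t,t+\delta]$ and $b_\Pi\leq0$ afterwards, \eqref{eq:Z} gives $Z_t\leq x-\eps$. Lemma~\ref{lm:tube} bounds the probability of this event from below.
\end{proof}

From now on, $(\Pi_n)$ is an increasing sequence of grids whose union $\Pi_\infty$ is dense in $[0,T)$. We write $V_n$, $b_n$, and $T_n:=\max\Pi_n$ for the associated objects. The sequence is \emph{adapted} to a function $b$ if $\{(t,b(t)):t\in\Pi_\infty\}$ is dense in the graph of $b$ over $[0,T)$. Adapted sequences exist, since the graph is separable, and they can be chosen to contain any given time.

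\begin{proposition}[Shape of the stopping set]\label{pr:shape}\ \\
Every $M\in\cM$ has an OSB $b$, and $b\in\cB$. Moreover,
\begin{equation}\label{eq:hypo}
b_n\geq b\ \text{ on }\Pi_n,\qquad \limsup_{n}b_n(t_n)\leq b(t)\ \text{ whenever }\Pi_n\ni t_n\to t<T.
\end{equation}
\end{proposition}

\begin{proof}
Since $V_n\leq V$, Proposition~\ref{pr:berm} applies to every grid. By \eqref{eq:U} and Lemma~\ref{lm:stab}, $V+g$ is continuous, non-negative, and non-decreasing in $x$. Since $V>0$, we have $\cD=\{V+g=0\}$ and $V(t,0)+g(0)>0$. So $M$ has an OSB with $x_0\leq b<0$. It is upper semicontinuous because $\cD$ is closed. The first part of \eqref{eq:hypo} follows from $-g\leq V_n\leq V$, and the second from Lemma~\ref{lm:stab}.

Suppose that \eqref{eq:right} fails at $t$. Then $b\leq b(t)-3\eps$ on some interval $(t,t+2\delta]\subset[0,T)$. Fix $u\in\Pi_\infty\cap(t,t+\delta)$. By \eqref{eq:hypo} and compactness, $b_n\leq b(t)-2\eps$ on $[u,u+\delta]$ for large $n$. Proposition~\ref{pr:berm}(iii) gives $V(u,b(t))+g(b(t))\geq c$, with $c$ independent of $u$. Letting $u\downarrow t$ contradicts $(t,b(t))\in\cD$.
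\end{proof}

We shall use the following fact about $b\in\cB$: almost surely,
\begin{equation}\label{eq:left}
b(\zeta)=\limsup_{r\to\zeta,\ r<\zeta}b(r)\qquad\text{for all }\zeta\in\cP.
\end{equation}
Indeed, if equality fails at a time $\zeta$, there are rationals $s<\zeta$ and $y<b(\zeta)$ with $b<y$ on $(s,\zeta)$. The pair $(s,y)$ determines $\zeta$, so there are only countably many such times.

\begin{proposition}[Dual representation of $V$]\label{pr:rep}\ \\
Let $M\in\cM$ have OSB $b$, and let $Z$ be the dual process of $(M,b)$. Then $V(t,x)=\E(g(Z_t)-g(x))^+$ and $\E g(Z_t)=0$ for all $t<T$ and $x\in\R$.
\end{proposition}

\begin{proof}
Take grids adapted to $b$. Let $(Z^n,N^n)$ solve \eqref{eq:Z}--\eqref{eq:N} for $(M,b_n)$. Let $\widehat Z^n$ be given by \eqref{eq:Z} with the barrier $b_n$ and the process $N$. We claim that, almost surely, $\widehat Z^n_t\to Z_t$ for every $t<T$.

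Consider the term of index $r$ in the supremum that defines $Z_t$. If $r<T$, it is a limit of terms with index in $\Pi_\infty\cap(t,\zeta_t)$, by adaptedness and \eqref{eq:right}, and at each such index $b_n\geq b$ for large $n$. If $r=T$, it is the limit of $b_n(T_n)-M(T_n)-N_{T_n}$. Thus $\liminf_n\widehat Z_t^n\geq Z_t$.

For the reverse inequality, take maximizers $r_n$ for $\widehat Z_t^n$ and pass to a subsequence that realizes the upper limit and along which $r_n\to r$. If $r<\zeta_t\wedge T$, use \eqref{eq:hypo}. If $r=\zeta_t$, use \eqref{eq:hypo} and \eqref{eq:left}. If $r=T$, use $b_n\leq0=b(T)$. In each case $\limsup_n\widehat Z^n_t\leq Z_t$, and the claim follows.

Since $\sigma$ is bounded and Lipschitz,
\[
|\sigma(r,Z_r^n)-\sigma(r,Z_r)|\leq C\sup_{v\in[r,T]}|N_v^n-N_v|+C\big(1\wedge|\widehat Z_r^n-Z_r|\big),
\]
and the same holds for $a$. Doob's and Gronwall's inequalities give $\E\sup|N^n-N|^2\to0$. Hence $Z_t^n\to Z_t$ in probability. For $t\in\Pi_\infty$, the bounds \eqref{eq:bounds} provide the uniform integrability needed to pass to the limit in Proposition~\ref{pr:berm}(ii). Any given $t$ can be included in $\Pi_\infty$.
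\end{proof}

Here are the three lemmas used above.

\begin{lemma}[Put-call duality]\label{lm:dual}\ \\
Let $t<u<T$, and let $Y$ solve
\[
Y_r=z-M(u)+M(r)+\int_r^u\sigma(v,Y_v)\,\dd B_v-\kappa\int_r^ua(v,Y_v)\,\dd v,\qquad t\leq r\leq u.
\]
Then $e^{-\kappa(M(u)-M(t))}\,\E(g(z)-g(X_u^{t,x}))^+=\E(g(Y_t)-g(x))^+$.
\end{lemma}

\begin{proof}
Put $P_r:=g(X_r-M(r))$ and $Q_r:=g(Y_r-M(r))$. Since $g(Y_r)-g(X_r)=e^{\kappa M(r)}(Q_r-P_r)$, we must show that $\E(Q_r-P_r)^+$ is constant in $r$. The independent processes $P$ and $Q$ are driftless diffusions, in forward and reversed time respectively. Both have the coefficient $\Sigma(r,y)=(1+\kappa y)\sigma(r,g^{-1}(y)+M(r))$, which is Lipschitz in $y$. For $f_\eps(y):=(y+\sqrt{y^2+\eps^2})/2$, It\^o's formula in each variable shows that $(r,v)\mapsto\E f_\eps(Q_v-P_r)$ is $C^1$, and that
\[
\frac{\dd}{\dd r}\E f_\eps(Q_r-P_r)=\frac12\E\big[f_\eps''(Q_r-P_r)\{\Sigma^2(r,P_r)-\Sigma^2(r,Q_r)\}\big].
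\]
The term in braces is at most $C|Q_r-P_r|(1+|P_r|+|Q_r|)$ in absolute value. The functions $|y|f_\eps''(y)$ are uniformly bounded and tend to $0$ pointwise as $\eps\to0$. Integrate in $r$ and use dominated convergence.
\end{proof}

\begin{lemma}[Staying near a line]\label{lm:tube}\ \\
Let $(I_s)_{s\leq S}$, $0<S\leq T$, be an It\^o process with $I_0=0$, volatility in $[\underline\sigma,\overline\sigma]$, and drift bounded by $\overline\sigma^2$. For $\nu\in\R$ and $\eps>0$, the probability that $\sup_{s\leq S}|I_s-\nu s|\leq\eps$ has a positive lower bound that depends only on $\nu$, $\eps$, $T$, $\underline\sigma$, and $\overline\sigma$.
\end{lemma}

\begin{proof}
By Girsanov's theorem, $I_s-\nu s$ is a martingale under a measure $\mathbb Q$ with $\E(\dd\mathbb Q/\dd\P)^2\leq C_\nu$. Its quadratic variation is at most $\overline\sigma^2T$. By time change, the event has $\mathbb Q$-probability at least $\P(\sup_{s\leq\overline\sigma^2T}|W_s|\leq\eps)$. The Cauchy--Schwarz inequality finishes the proof.
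\end{proof}

\begin{lemma}[Stability of the value]\label{lm:stab}\ \\
For $M\in\cM_K$, the function $V$ is positive and continuous on $[0,T)\times\R$. Let $M_n\in\cM_K$ converge to $M$ locally uniformly, and let $V_n$ be the value for the trend $M_n$ and the grid $\Pi_n$. Then $V_n(t_n,x_n)\to V(t,x)$ whenever $t_n\in\Pi_n$ and $(t_n,x_n)\to(t,x)\in[0,T)\times\R$.
\end{lemma}

\begin{proof}
Positivity follows from Lemma~\ref{lm:tube}. Let $\Gamma_u:=D_{t,u}G(X_u^{t,x})$ for $u\geq t$ and $\Gamma_u:=G(x)$ for $u<t$. The function $G$ is non-increasing and $1$-Lipschitz. Also, $D_{v,u}\leq1$ if $\kappa=0$, while $G\leq1$ and $D_{v,u}\leq e^{K(u-v)}$ if $\kappa=1$. Therefore
\[
\Gamma_u\leq\Gamma_v+C(u-v)+C\Big|\int_v^u\sigma(r,X_r)\,\dd W_r\Big|,\qquad t\leq v\leq u<T.
\]
So replacing $\tau$ by $\tau\wedge T'$, with $T'\in\Pi_\infty\cap(t,T)$, loses at most $C\sqrt{T-T'}$. For large $n$ the same holds for the reward $\Gamma^n$ defined by $(M_n,t_n,x_n)$.

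On $[0,T']$, Gronwall's inequality gives $\E\sup|\Gamma^n-\Gamma|\to0$. There $\Gamma$ is continuous with an integrable supremum. Hence moving a stopping time by at most $|t_n-t|$ plus the mesh of $\Pi_n$ changes its expected reward by $o(1)$, uniformly in the stopping time. Thus $\limsup_n|V_n(t_n,x_n)-V(t,x)|\leq C\sqrt{T-T'}$, and we let $T'\uparrow T$. The same argument without grids gives the continuity of $V$.
\end{proof}

\section{The value formula and the equation for the trend}\label{sec:main}

Fix $b\in\cB$. By Proposition~\ref{pr:rep}, a trend with OSB $b$ must solve
\begin{equation}\label{eq:trend}
\E g(Z_t)=0\qquad\text{for all }t\in[0,T),
\end{equation}
where $Z$ is the dual process of $(M,b)$. We show that \eqref{eq:trend} has at most one solution, and then that some trend has OSB $b$.

We first describe the paths of $Z$ for $M\in\cM_K$. Between consecutive points of $\cP$, the supremum in \eqref{eq:Z} is non-increasing in $t$. It is left-continuous because $b$ is upper semicontinuous, and right-continuous by \eqref{eq:right}. If $Z_t>b(t)$ and $t\notin\cP$, it is constant near $t$, again by upper semicontinuity. Its decrements thus define a non-atomic measure $L\geq0$ carried by $\{Z=b\}$. At $\zeta\in\cP$ we have $Z_{\zeta-}=b(\zeta)\leq Z_\zeta$, by \eqref{eq:left}. So $Z$ is a semimartingale in reversed time and, for $F\in C^2$ and $t<u<T$,
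\begin{align}
F(Z_t)-F(Z_u)={}&\int_t^uF'(Z_r)\{\sigma(r,Z_r)\,\dd B_r-\dd M(r)+L(\dd r)\}\nonumber\\
&+\int_t^ua(r,Z_r)(F''-\kappa F')(Z_r)\,\dd r+\sum_{\zeta\in\cP\cap(t,u]}\{F(b(\zeta))-F(Z_\zeta)\}.\label{eq:ito}
\end{align}
By \eqref{eq:bounds}, all stochastic integrals below have mean zero. If \eqref{eq:trend} holds, then $\E|g(Z_u)|=2\,\E g(Z_u)^+$, and \eqref{eq:bounds} gives
\begin{equation}\label{eq:terminal}
Z_u\to0\quad\text{in probability as }u\uparrow T.
\end{equation}
This holds even if $M(T-)=\infty$.

\begin{proposition}[Uniqueness]\label{pr:uniq}\ \\
For $b\in\cB$, equation \eqref{eq:trend} has at most one solution in $\bigcup_K\cM_K$.
\end{proposition}

\begin{proof}
Let $M_1,M_2\in\cM_K$ be solutions, with dual processes $Z^1,Z^2$ driven by the same $B$ and $\cP$. Define
\[
H(y,z):=\tfrac12(y-z)^2\ \text{ if }\kappa=0,\qquad H(y,z):=e^y(y-z)-e^y+e^z\ \text{ if }\kappa=1.
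\]
In both cases $H(y,y)=0$, $H(y,z)\geq c\,e^{\kappa y}\{1\wedge(y-z)^2\}$, and
\[
\partial_yH=e^{\kappa y}(y-z)=\kappa H+g(y)-g(z),\qquad\partial_zH=g(z)-g(y).
\]
Apply the two-variable version of \eqref{eq:ito} to $H_r:=H(Z_r^1,Z_r^2)$. Apart from the stochastic integrals, there are four kinds of terms.

\emph{Reflection.} Where $L^1$ acts, $Z^1=b\leq Z^2$, so $\partial_yH\leq0$. Where $L^2$ acts, $\partial_zH\leq0$. Both terms are non-positive.

\emph{Jumps.} At a point of $\cP$ both processes are sent to the same value, so $H$ drops to $0$.

\emph{Trends.} These contribute $-\kappa H_r\,\dd M_1(r)-\{g(Z_r^1)-g(Z_r^2)\}\,\dd(M_1-M_2)(r)$. The first term is at most $KH_r\,\dd r$. The second has mean zero by \eqref{eq:trend}, since $M_1-M_2$ is deterministic and of bounded variation on $[t,u]$.

\emph{Diffusion.} Write $\sigma_i:=\sigma(r,Z_r^i)$. We have $\partial_{yy}H-\kappa\partial_yH=\partial_{zz}H-\kappa\partial_zH=-\partial_{yz}H=e^{\kappa y}$. So the remaining terms add up to $\frac12e^{\kappa Z_r^1}(\sigma_1-\sigma_2)^2\,\dd r$. This is at most $CH_r\,\dd r$, because $\sigma$ is bounded and Lipschitz.

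Hence $\E H_t\leq\E H_u+C\int_t^u\E H_r\,\dd r$, and $\E H_t\leq e^{CT}\E H_u$. By \eqref{eq:terminal} and \eqref{eq:bounds}, $\E H_u\to0$ as $u\uparrow T$. Thus $Z^1$ and $Z^2$, which are right-continuous, are indistinguishable, and $N^1=N^2$.

Fix $t<T$. Since $\E g(Z_t^1)=0>g(b(t))$, with positive probability $Z_t^1>b(t)$ and $t\notin\cP$. On that event both suprema in \eqref{eq:Z} are constant near $t$, and so is $M_1-M_2$. Being locally constant and zero at $0$, this difference vanishes.
\end{proof}

\begin{proposition}[Existence]\label{pr:exist}\ \\
Every $b\in\cB$ is the OSB of some $M\in\cM$.
\end{proposition}

\begin{proof}
Take grids adapted to $b$, and let $K:=K_{\inf b}$ be the constant in \eqref{eq:wait}.

\emph{Step 1: the Bermudan problem.} We build a trend $M_n$ that is constant on $[T_n,T)$ and linear between consecutive points of $\Pi_n$, choosing its slopes backward in time. Suppose they have been chosen after $t_{j+1}$. The number $J_j(b(t_j))$ depends continuously on the slope on $[t_j,t_{j+1}]$. For the slope $-K$ it is at least $-g(b(t_j))>0$, by \eqref{eq:wait}. It tends to $0$ as the slope tends to $\infty$, because $V_n(t_{j+1},\cdot)$ has at most linear growth and vanishes at $+\infty$ by Proposition~\ref{pr:berm}(ii). So some slope in $[-K,\infty)$ makes $b(t_j)$ a zero of $J_j+g$. We obtain $M_n\in\cM_K$ whose Bermudan boundary satisfies $b_n=b$ on $\Pi_n\setminus\{T_n\}$.

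\emph{Step 2: compactness.} Fix $T'<T$ and $n$ with $T_n>T'$. Let $t<u\leq T'$ belong to $\Pi_n$, and put $m:=M_n(u)-M_n(t)$ and $\eps:=\sup_{[t,u]}b-b(u)$. We claim that
\begin{equation}\label{eq:modulus}
\min\{m,|b(u)|/2\}\leq C_{T'}\big(\eps+\sqrt{u-t}\big),
\end{equation}
with $C_{T'}$ independent of $n$, $t$, and $u$. We may assume that $m>0$. Let $Z$ be the dual process of $(M_n,b_n)$ and $\xi:=\min\{m,Z_u-b(u)\}\geq0$. By \eqref{eq:restart},
\[
Z_t\leq\max\{Z_u-m,\ b(u)+\eps\}+\omega(t,u)\leq Z_u-\xi+\eps+\omega(t,u).
\]
Since $\inf b\leq Z_u-\xi\leq Z_u$, it follows that
\[
g(Z_t)\leq g(Z_u)-e^{\kappa\inf b}\,\xi+\{\eps+\omega(t,u)\}\,e^{\kappa\{Z_u+\eps+\omega(t,u)\}}.
\]
Both $g(Z_t)$ and $g(Z_u)$ have mean zero, so $\E\xi\leq C(\eps+\sqrt{u-t})$ by \eqref{eq:bounds}. Now \eqref{eq:mass} gives \eqref{eq:modulus}.

Fix $s<T'$. By upper semicontinuity, \eqref{eq:right}, and adaptedness, there are $t,u\in\Pi_\infty$ with $t<s<u$ (or $t=s=0$) for which both $u-t$ and $\eps$ are as small as we like. Since $M_n(r)+Kr$ is monotone, \eqref{eq:modulus} makes the oscillation of $M_n$ on $[t,u]$ small for all large $n$. So $(M_n)$ is equicontinuous at every point of $[0,T)$. As $M_n(0)=0$, a subsequence converges locally uniformly to some $M\in\cM_K$.

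\emph{Step 3: the boundary of the limit.} Lemma~\ref{lm:stab} applies along this subsequence. It gives $V(t,x)+g(x)=0$ for $t\in\Pi_\infty$ and $x\leq b(t)$. By adaptedness and continuity, this extends to all $t<T$. If $x>b(t)$, then $b\leq x-2\eps$ on some interval $[t,t+2\delta]\subset[0,T)$, with $\eps,\delta>0$. Proposition~\ref{pr:berm}(iii), applied at grid points decreasing to $t$, gives $V(t,x)+g(x)>0$. Since also $V>0$, we conclude that $b$ is the OSB of $M$.
\end{proof}

We can now state the main result.

\begin{theorem}[The bounded exercise boundaries]\label{th:main}\ \\
Let $\kappa$, $\sigma$, and $\rho$ be as in Section~\ref{sec:form}. The map that sends a trend to its OSB is a bijection from $\cM$ onto $\cB$. Equivalently, a bounded function $b:[0,T)\to\R$ is the OSB of some trend if and only if $b\in\cB$, and the trend is then unique.

This trend is the only solution of \eqref{eq:trend} in $\bigcup_K\cM_K$, and its value function is
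\begin{equation}\label{eq:value}
V(t,x)=\E\big(g(Z_t)-g(x)\big)^+.
\end{equation}
\end{theorem}

\begin{proof}
The map takes values in $\cB$ by Proposition~\ref{pr:shape}, and it is onto by Proposition~\ref{pr:exist}. A trend with a bounded OSB belongs to $\cM$. By Propositions~\ref{pr:adm} and~\ref{pr:rep}, it lies in some $\cM_K$ and satisfies \eqref{eq:trend} and \eqref{eq:value}. Proposition~\ref{pr:uniq} gives both uniqueness claims.
\end{proof}

\begin{remark}[One class of curves for all models]
The class $\cB$ does not depend on $\kappa$, $\sigma$, or $\rho$. In terms of the price, the bounded OSBs of the OU model are the curves in $A+\cB$, whatever the slope, volatility, and discount rate. In the Black--Scholes model, the OSBs bounded away from zero are the curves in $A+\cB$ with positive infimum, and each comes from a unique continuous non-increasing discount curve $e^{-R}$. Hence a single boundary determines the trend once the other coefficients are known, but it places no restriction on those coefficients.
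\end{remark}

\begin{remark}[Computing the trend]
By uniqueness, the whole sequence $(M_n)$ in the proof of Proposition~\ref{pr:exist} converges locally uniformly to $M$. Each $M_n$ is found by solving one scalar equation per date. If $b$ is continuous, any increasing sequence of grids with dense union is adapted.
\end{remark}

\section{Regularity of the trend}\label{sec:reg}

A curve that reaches the strike too flatly needs an infinite total drift. The next theorem gives the exact threshold for monotone curves.

\begin{theorem}[Integral test at maturity]\label{th:test}\ \\
Let $b\in\cB$ have trend $M$, and put $\overline b(t):=\sup_{[0,t]}b$. If $\int_0^T\dd t/|\overline b(t)|<\infty$, then $M(T-)<\infty$. If $b$ is non-decreasing on some interval $[t_0,T)$, then
\[
M(T-)<\infty\quad\Longleftrightarrow\quad\int_0^T\frac{\dd t}{|b(t)|}<\infty.
\]
\end{theorem}

\begin{proof}
Let $\ell:=\E L$, a non-atomic measure. Take expectations in \eqref{eq:ito} with $F=g$. We have $g''=\kappa g'$, $\E g'(Z_r)=1$, and $g'(b)\leq1$, and the jumps are non-positive. Hence $M(u)-M(t)\leq\ell([t,u])$.

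Next take $F=H(0,\cdot)\geq0$, for which $F'=g$ and $F''-\kappa F'=1$. The term in $\dd M$ has mean zero and each jump is at most $C$. Letting $u\uparrow T$ and using \eqref{eq:terminal}, we get
\[
\int_{[t,T)}|\overline b|\,\dd\ell\leq C\int_{[t,T)}|g(b)|\,\dd\ell\leq C(T-t)\qquad\text{for all }t<T.
\]
The superlevel sets of $1/|\overline b|$ are intervals that end at $T$. Integrating the last bound over the levels gives $\ell([0,T))\leq C\int_0^T\dd t/|\overline b(t)|$, which proves the first claim. If $b$ is non-decreasing near $T$, then either $\overline b=b$ near $T$ or $\sup b<0$. So the integral condition on $b$ is sufficient.

Conversely, let $M(T-)<\infty$ and $t_0\leq t<u<T$, and put $h:=u-t$ and $m:=M(u)-M(t)$. Since $Z_u\geq b(u)\geq b(t)$, \eqref{eq:restart} gives
\[
Z_t\geq b(t)+(N_t-N_u-m)^+\,\Ind(\zeta_t>u).
\]
Given $\cP$, the martingale part of $N_t-N_u$ has mean zero, second moment at least $\underline\sigma^2h$, and fourth moment at most $Ch^2$. By H\"older's inequality its positive part has mean at least $c\sqrt h$. Also $\P(\zeta_t>u)\geq e^{-\overline\rho T}$ and $\E Z_t\leq\E g(Z_t)=0$. Thus there are constants $c_0>0$ and $C_0\geq K$ such that $\Lambda(r):=M(r)+C_0r$ satisfies
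\[
c_0\sqrt h\leq|b(t)|+\Lambda(u)-\Lambda(t).
\]
For the step $h=4b(u)^2/c_0^2$, this yields
\[
\int_t^u\frac{\dd r}{|b(r)|}\leq\frac{4|b(u)|}{c_0^2}\leq\frac4{c_0^2}\{(b+\Lambda)(u)-(b+\Lambda)(t)\}.
\]
Start from any $u\in(t_0,T)$ and take such steps backward. They do not shrink, so finitely many reach $t_0$. The complete steps telescope, and the last one contributes at most $4\sup|b|/c_0^2$. Since $b+\Lambda$ is bounded, $\int_{t_0}^u\dd r/|b(r)|$ is bounded in $u$.
\end{proof}

For instance, $b(t)=-(T-t)^p$ is an OSB for every $p\geq0$, and its trend stays finite exactly when $p<1$. We turn to the behavior before maturity.

\begin{theorem}[Smooth curves and smooth trends]\label{th:smooth}\ \\
Assume that $\sigma$ and $\rho$ are $C^\infty$ with bounded derivatives. Let $b\in\cB$ have trend $M$ and be locally Lipschitz on an open interval $I\subset(0,T)$. Then $M\in C^1(I)$. Moreover, $M\in C^\infty(I)$ if and only if $b\in C^\infty(I)$.
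\end{theorem}

The proof uses two classical boundary estimates \citep[Chapter IV, Sections 5, 9, and 10, and Lemma II.3.3]{LSU}. Let $f(t,y)$ be continuous for $y\geq0$ and vanish at $y=0$. Suppose that, for $y>0$, it is a $W^{1,2}_{p,\mathrm{loc}}$ solution, for all $p<\infty$, of a uniformly parabolic linear equation with a continuous leading coefficient. Then the following hold locally up to $y=0$.
\begin{itemize}
\item[(P1)] If the coefficients and the right side are bounded, then $f\in W_p^{1,2}$ for all $p<\infty$. In particular, $f_y$ is H\"older continuous.
\item[(P2)] If they belong to the parabolic H\"older class $C^{\gamma/2,\gamma}$, with $\gamma>0$ not an integer, then $f\in C^{1+\gamma/2,2+\gamma}$. In particular, $f_y(\cdot,0)\in C^{(1+\gamma)/2}$.
\end{itemize}
The iteration of (P2) follows the argument of \citet{Schaeffer} for the Stefan problem.

\begin{proof}
\emph{Step 1: $M$ is locally Lipschitz on $I$.} Let $u$ range over a compact subinterval of $I$. Take $\eps,h>0$ small, and define $\psi(t):=u-(1+h)(u-t)$ on $[u-\eps,u]$. Constants in this step may depend on the subinterval, but not on $u$, $\eps$, or $h$.

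By Brownian scaling, $Z_{\psi(\cdot)}$ has the law of the solution $\widetilde Z$ of \eqref{eq:N}--\eqref{eq:restart} on $[u-\eps,u]$, started from $Z_u$, with the data
\[
M\circ\psi,\qquad b\circ\psi,\qquad\sqrt{1+h}\,\sigma(\psi(\cdot),\cdot),\qquad(1+h)\rho\circ\psi.
\]
In particular $\E g(\widetilde Z_t)=0$. The last three data differ from $b$, $\sigma$, and $\rho$ by at most $Ch$. Realize $\widetilde Z$ with the same $Z_u$ and $B$, and with $\widetilde N_u=N_u$. Couple the Poisson processes, independently of $Z_u$ and $B$, so that they agree in $[u-\eps,u]$ on an event $\Omega_0$ of probability at least $1-Ch$.

Let $\Delta:=M-M\circ\psi$, so that $\Delta(u)=0$. Let $\delta$ and $S$ be the maxima of $|\Delta|$ and $|N-\widetilde N|$ on $[u-\eps,u]$. On $\Omega_0$ we have $|Z_r-\widetilde Z_r|\leq Ch+2\delta+2\sup_{[r,u]}|N-\widetilde N|$. Doob's and Gronwall's inequalities give
\[
\E[S^2\Ind_{\Omega_0}]\leq C\eps(\delta+h)^2.
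\]
Choose $t$ with $|\Delta(t)|=\delta$, and suppose that $\Delta(t)=\delta$; otherwise exchange the roles of $Z$ and $\widetilde Z$. Let $\Omega_1\subset\Omega_0$ be the event that $\zeta_t>u$ and the supremum in \eqref{eq:restart} for $\widetilde Z_t$ is attained at $r=u$. It occurs if $Z_u\geq b(u)/2$, neither Poisson process has a point in $[u-\eps,u]$, and $(b-M)\circ\psi$ and $\widetilde N$ each oscillate there by at most $|b(u)|/4$. By \eqref{eq:mass} and \eqref{eq:bounds}, $\P(\Omega_1)\geq c$ for small $\eps$.

Compare the two suprema term by term. Since $\Delta(t)\geq\Delta(r)$ for all $r$,
\[
Z_t-\widetilde Z_t\geq\delta\,\Ind_{\Omega_1}-Ch-2S\qquad\text{on }\Omega_0.
\]
Now use $g(Z_t)-g(\widetilde Z_t)\geq g'(\widetilde Z_t)(Z_t-\widetilde Z_t)$ on $\Omega_0$, and the conditional bounds \eqref{eq:bounds} on its complement. We get
\[
0=\E[g(Z_t)-g(\widetilde Z_t)]\geq c\delta-Ch-C\sqrt\eps(\delta+h).
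\]
For small $\eps$ this gives $\delta\leq Ch$. In particular $|M(u-\eps)-M(u-\eps-h\eps)|\leq Ch$ for all small $h$, uniformly in $u$. So $M$ is locally Lipschitz on $I$.

\emph{Step 2: a formula for $M'$.} Let $U:=V+g$. In the region $\{t\in I,\ x>b(t)\}$, the discounted value process is a martingale. Solving the Dirichlet problem on small rectangles and applying the It\^o--Krylov formula shows that $U$ is a $W^{1,2}_{p,\mathrm{loc}}$ solution there of
\begin{equation}\label{eq:pde}
U_t+aU_{xx}+(M'-\kappa a)U_x-(\kappa M'+\rho)U=M'-\rho g.
\end{equation}
The function $w(t,y):=U(t,b(t)+y)$ vanishes at $y=0$ and solves the same equation with the extra term $-b'w_y$ on the left. By (P1), $v:=w_y$ is continuous up to $y=0$.

By Theorem~\ref{th:main}, $U(t,x)=\E(g(x)-g(Z_t))^+$. Hence $v>0$ for $y>0$, and $v(t,0)=g'(b(t))\P(Z_t=b(t))$. The occupation times formula for the semimartingale $Z-b$ shows that this probability vanishes for almost every $t\in I$. By continuity, $v(\cdot,0)=0$.

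The coefficients are smooth in $y$, so we may differentiate the equation:
\begin{equation}\label{eq:pdev}
v_t+av_{yy}+(M'-b'-\kappa a+a_x)v_y-(\kappa a_x+\kappa M'+\rho)v=-\rho g',
\end{equation}
with $a$, $a_x$, and $g'$ evaluated at $x=b(t)+y$. By (P1), $v\in W^{1,2}_p$ and $v_y$ is H\"older continuous up to $y=0$. Moreover, $w_t(\cdot,y)=\int_0^yv_t\to0$ in $L^p_{\mathrm{loc}}(I)$ as $y\downarrow0$. Passing to this limit in the equation for $w$ gives, almost everywhere,
\begin{equation}\label{eq:flux}
M'(t)=a(t,b(t))\,v_y(t,0)+\rho(t)g(b(t)).
\end{equation}
So $M\in C^1(I)$ and $M'$ is locally H\"older continuous.

\emph{Step 3: iteration.} Let $b\in C^\infty(I)$. If $M'\in C^{\gamma/2}$ locally, then (P2) for \eqref{eq:pdev} and formula \eqref{eq:flux} give $M'\in C^{(1+\gamma)/2}$ locally. Hence $M\in C^\infty(I)$.

Conversely, let $M\in C^\infty(I)$. By \eqref{eq:pdev}, $v$ is a positive supersolution that vanishes at $y=0$, so Hopf's lemma gives $v_y(\cdot,0)>0$. Put $f(t,y):=U_t(t,b(t)+y)$. By \eqref{eq:pde} and \eqref{eq:flux}, $f$ is continuous up to $y=0$ and vanishes there. Differentiating \eqref{eq:pde} in $t$ shows that $f$ solves the equation of $w$ with a new right side, which is a smooth function of $(t,b(t)+y,w,v,v_y)$. By (P1), $f_y$ is H\"older continuous up to $y=0$. Integrate the identity $v_t=f_y+b'v_y$ in $t$ and let $y\downarrow0$. This gives
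\[
b'(t)=-f_y(t,0)/v_y(t,0),
\]
so $b'$ is locally H\"older continuous. If $b'\in C^{\gamma/2}$ locally, then (P2), applied to $v$ and then to $f$, gives $b'\in C^{(1+\gamma)/2}$ locally. Hence $b\in C^\infty(I)$.
\end{proof}

We can now return to pulling levels that are smooth up to maturity.

\begin{corollary}[Prescribing the boundary with a smooth pulling level]\ \\
Consider the OU model with unit volatility, a constant discount rate $\lambda\geq0$, and a positive slope $\theta\in C^\infty[0,T]$. Let $T'<T$, and let $\beta\in C^\infty[0,T']$ satisfy $\beta<A$. Then there is $\alpha\in C^\infty[0,T]$ for which the OSB of the put equals $\beta$ on $[0,T']$.
\end{corollary}

\begin{proof}
Let $b_0$ be the OSB of the trend $0$, which corresponds to $\alpha=A$. For $\theta,\alpha\in C^1[0,T]$, the OSB in this model is Lipschitz on compact subintervals of $[0,T)$ \citep[Proposition 3]{ADG}. By Theorem~\ref{th:smooth}, $b_0$ is smooth on $(0,T)$.

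Extend $\theta$ to a smooth positive function on $[-1,T]$, and start the model at time $-1$. Fix $T''\in(T',T)$. Choose a smooth negative function $b$ on $[-1,T)$ that equals $e^\Theta(\beta-A)$ on $[0,T']$ and $b_0$ on $[T'',T)$. By Theorems~\ref{th:main} and~\ref{th:smooth}, $b$ is the OSB of a trend $M\in C^\infty(-1,T)$. Uniqueness on the interval $[T'',T)$ shows that $M$ is constant there. In view of \eqref{eq:OU}, take $\alpha:=A+e^{-\Theta}M'/\theta$.
\end{proof}

\begin{remark}[An explicit pair]
Let $\kappa=0$, $\sigma=1$, and $\rho=0$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $\gamma\in\R$ put $m:=\phi(\gamma)/(1-\Phi(\gamma))$. Then
\[
b(t)=-(m-\gamma)\sqrt{T-t}\qquad\text{has the trend}\qquad M(t)=m\big(\sqrt T-\sqrt{T-t}\big).
\]
Indeed, the European price divided by $1-\Phi(\gamma)$ is convex and tangent to $-x$ at $b(t)$. Continuing it by $-x$ below $b$ and applying It\^o's formula identifies it with $V$. As $\gamma$ varies, $m-\gamma$ takes every positive value. For $\gamma\geq0$, the law of $(Z_t-b(t))/\sqrt{T-t}$ is one of the self-similar profiles of \citet{BHJ}.
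\end{remark}

\section{Concluding remarks}\label{sec:end}

Among bounded curves, the variety of exercise boundaries seen by \citet{ADG} is limited only by the strike price and by two semicontinuity conditions, provided that general continuous trends are allowed. The boundary also retains all the information in the trend. Any further property of a bounded OSB, such as continuity, monotonicity, or differentiability, must therefore come from a further assumption on the trend.

Some questions remain. We have not treated boundaries that are unbounded below in the normalized variable, which include those with periods of no early exercise. Theorem~\ref{th:smooth} gives a sufficient condition for the trend to have a density, but we have not characterized the curves with an absolutely continuous trend. Finally, the necessity of the integral test is proved only for curves that are non-decreasing near maturity.

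\end{document}
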